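# When Polynomial Kernel Support Vector Machines Are Minimax Optimal on Fractal Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study $p$-norm support vector machine classifiers whose kernel is built from the orthonormal polynomials of the marginal distribution. The marginal is any Ahlfors regular measure of dimension $0<s<1$ on the line. The regression function is Hölder continuous, bounded by $1/2$, and satisfies a margin condition. We bound the worst-case excess misclassification error from below by an explicit functional of the harmonic measure of the support. For the hinge loss with small regularization, the same functional is an upper bound, up to logarithms and a term that vanishes for degrees below a power of the sample size $m$. If harmonic measure has local dimension $s$ uniformly, the hinge loss attains the minimax exponent for all admissible margin exponents. Otherwise, for each $\zeta<1$, there are margin exponents for which it is missed by every choice of degree $N\le m^\zeta$ and regularization parameter $\lambda\le1$, even one made by an oracle. Together with theorems of Tolsa and of Cai, Jeznach and Tolsa, this shows that marginals of the first kind exist exactly when $s<1/2$.

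**Index Terms**—Support vector machine classification; Learning rate; Polynomial kernel; Intrinsic dimension; Harmonic measure.

## I. INTRODUCTION AND RESULTS

A support vector machine (SVM) classifies by the sign of a function that minimizes a penalized empirical loss. Its learning rate depends on how well the kernel suits the distribution of the inputs. This paper asks when a polynomial kernel suits inputs of low dimension.

Let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ be drawn independently from a distribution $\rho$ on $[-1,1]\times\{-1,1\}$. Let $\mu$ be the marginal of $\rho$, let $E$ be the support of $\mu$, and put $f_\rho(x)=\mathbb E(y\mid x)$. The misclassification error $\mathcal R(f)=\operatorname{Prob}\{\operatorname{sgn}f(x)\ne y\}$ is minimized by the Bayes rule $f_c=\operatorname{sgn}f_\rho$, and
$$\mathcal R(f)-\mathcal R(f_c)=\int_{\{\operatorname{sgn}f\neq f_c\}}|f_\rho|\,d\mu.\tag{1}$$

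Let $p_0,p_1,\dots$ be the orthonormal polynomials of $\mu$. The kernel $K_N(x,x')=\sum_{k=0}^Np_k(x)p_k(x')$ reproduces the space $\mathcal P_N$ of polynomials of degree at most $N$, with the norm of $L^2(\mu)$. For $p\ge1$ put $V(t)=(1-t)_+^p$ and $\mathcal E_{\mathbf z}(f)=\frac1m\sum_iV(y_if(x_i))$. The $p$-norm SVM is
$$f_{\mathbf z}=\arg\min_{f\in\mathcal P_N}\Big\{\mathcal E_{\mathbf z}(f)+\lambda\int f^2d\mu\Big\}.\tag{2}$$

Learning rates for polynomial kernels were proved by Zhou and Jetter [1], and in several variables by Tong, Chen and Peng [2]. Sheng and Ye [3] proposed taking the kernel from the marginal, on the ground that orthogonal polynomials exist for any positive measure. They obtained upper bounds for Jacobi marginals, with degree of order $m^\zeta$ for some $\zeta<1/2$ and with $\lambda=\exp(-2m^\zeta)$. What the scheme achieves on a singular marginal was left open. The natural comparison is the Gaussian SVM, for which Hamm and Steinwart [4] proved rates with the box dimension of the support in place of the ambient dimension. We show that the rate of (2) depends on a second geometric quantity.

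Write $B(x,r)=[x-r,x+r]$. Throughout, $\mu$ is *$s$-regular* with $0<s<1$:
$$C_0^{-1}r^s\le\mu(B(x,r))\le C_0r^s,\qquad x\in E,\ 0<r\le2.\tag{3}$$
No self-similarity is assumed. Let $0<\beta\le1$ and $0\le q<s/\beta$. The class $\mathcal F$ consists of the distributions with marginal $\mu$ such that, for $x,x'\in E$ and $t>0$,
$$|f_\rho(x)|\le\tfrac12,\qquad|f_\rho(x)-f_\rho(x')|\le A|x-x'|^\beta,\qquad\mu\{|f_\rho|\le t\}\le At^q.\tag{4}$$
Here $A$ is any fixed number above a threshold depending on $\mu,\beta,q$. The minimax excess error over $\mathcal F$ is of order $m^{-\theta}$, where
$$\theta=\frac{\beta(1+q)}{2\beta+s}.\tag{5}$$
This is the exponent of Audibert and Tsybakov [5]; see Remark 4.2. The worst-case error of the SVM is
$$\mathfrak R(m,N,\lambda)=\sup_{\rho\in\mathcal F}\mathbb E\,[\mathcal R(f_{\mathbf z})-\mathcal R(f_c)].$$

We put $\ell=\log m$ and always take $m$ large. The constants $c,C>0$ may depend on $\mu,\beta,q,A,p$, but not on $m,N,\lambda$. We write $a\asymp b$ if $ca\le b\le Ca$.

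Let $\omega$ be the equilibrium measure of $E$, that is, the harmonic measure of $\mathbb C\setminus E$ with pole at infinity. For $x\in E$ define
$$\delta_N(x)=\min\{r:N\omega(B(x,r))\ge1\},\qquad e(x)=\delta_N(x)^\beta+\big(m\,\delta_N(x)^s\big)^{-1/2}.\tag{6}$$
Thus $e(x)$ is the error of a local average over a window of width $\delta_N(x)$. The *saturated set* consists of the points near which the polynomials have almost as many degrees of freedom as there are samples:
$$S=\big\{x\in E:\ N\omega(B(x,r))\ge\max(1,\,mr^s\ell^{-D})\text{ for some }r>0\big\}.\tag{7}$$
Here $D$ is a large constant depending only on $\mu$. Finally let
$$\Phi(m,N)=\sup_{\gamma,U}\frac{\gamma\,\mu(U)}{\Theta_\gamma(U)},\qquad\Theta_\gamma(U)=\sup_{t\ge\gamma}\,t^{-q}\mu\{x:\operatorname{dist}(x,U)^\beta\le t\}.\tag{8}$$
The first supremum is over $0<\gamma\le1$ and nonempty Borel sets $U\subset\{e\ge\gamma\}\setminus S$, and is $0$ if there are none. Since $\gamma^{-q}\mu(U)\le\Theta_\gamma(U)\le\gamma^{-q}$,
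$$\sup_{0<\gamma\le1}\gamma^{1+q}\mu(\{e\ge\gamma\}\setminus S)\le\Phi\le\sup_Ee^{1+q}.\tag{9}$$
For $q=0$, the quantity $\Phi$ equals $\int_{E\setminus S}e\,d\mu$ up to a logarithmic factor. Also $e\ge m^{-\beta/(2\beta+s)}$ everywhere, so $\Phi\ge m^{-\theta}(1-\mu(S))$.

**Theorem 1.1.** *Let $\mu$ satisfy (3) with $0<s<1$, and let $1\le N\le m$.*

*(a) For $p\ge1$ and $0<\lambda\le1$ we have $\mathfrak R(m,N,\lambda)\ge\ell^{-C}\Phi(m,N)$.*

*(b) For $p=1$ and $0<\lambda\le1/m$ we have $\mathfrak R(m,N,\lambda)\le\ell^{C}\big(\Phi(m,N)+\mu(S)\big)$.*

*Moreover $\mu(S)\le C\ell^DN/m$, and there is $\zeta_0=\zeta_0(\mu)>0$ such that $S$ is empty for $N\le m^{\zeta_0}$.*

For the hinge loss the two bounds therefore agree up to logarithms whenever $N\le m^{\max(\zeta_0,1-\theta)}$. The exponentially small $\lambda$ of [3] is allowed.

The next theorem shows that minimax optimality is decided by the condition
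$$\lim_{r\to0}\frac{\log\omega(B(x,r))}{\log r}=s\quad\text{uniformly in }x\in E.\tag{10}$$

**Theorem 1.2.** *Let $\mu$ satisfy (3) with $0<s<1$.*

*(a) Suppose that (10) holds. Take $p=1$, $N\asymp m^{s/(2\beta+s)}$ and $0<\lambda\le1/m$. Then $\mathfrak R\le m^{-\theta+o(1)}$ for all $0<\beta\le1$ and $0\le q<s/\beta$. If $\omega(B(x,r))\asymp r^s$ on $E$, then $\mathfrak R\le\ell^Cm^{-\theta}$.*

*(b) Suppose that (10) fails, and fix $0<\beta\le1$ and $\zeta<1$. There are $q_0<s/\beta$ and $\varepsilon>0$ with the following property. For each $q\in[q_0,s/\beta)$ and $p\ge1$, and for infinitely many $m$, there is $\rho\in\mathcal F$ such that, with probability at least $1/2$,*
$$\mathcal R(f_{\mathbf z})-\mathcal R(f_c)\ge m^{-\theta+\varepsilon}\quad\text{simultaneously for all }N\le m^\zeta\text{ and }0<\lambda\le1.$$

In case (b), cross-validation over these parameters cannot help, and neither can an oracle that knows $\rho$.

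**Corollary 1.3.** *For every $0<s<1/2$ there is an $s$-regular marginal on which the SVM of Theorem 1.2(a) has $\mathfrak R\le\ell^Cm^{-\theta}$ for all $0<\beta\le1$ and $0\le q<s/\beta$. For $1/2\le s<1$, every $s$-regular marginal falls under Theorem 1.2(b).*

The potential theory behind the number $1/2$ is due to others. Tolsa [6] proved that harmonic measure has dimension less than $s$ on every $s$-regular subset of a line with $1/2\le s<1$. Cai, Jeznach and Tolsa [7], extending David, Jeznach and Julia [8], constructed for each $s<1/2$ an $s$-regular subset of the line on which $\omega$ is comparable to Hausdorff measure.

On the classical Cantor set the loss occurs for every margin exponent.

**Theorem 1.4.** *Let $\mu$ be the uniform measure on the middle-thirds Cantor set, so that $s=\log2/\log3$. For all $0<\beta\le1$, $0\le q<s/\beta$, $p\ge1$ and $\zeta<1$ there is $\varepsilon>0$ such that $\mathfrak R(m,N,\lambda)\ge m^{-\theta+\varepsilon}$ for all large $m$, all $N\le m^\zeta$ and all $0<\lambda\le1$.*

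The scale $\delta_N$ is a familiar guide to Christoffel functions [9], and Section II uses classical methods of polynomial approximation; compare [10]. Saturation is known from discrete orthogonal polynomials [11]. The main new step is Proposition 3.1. It shows that $f_{\mathbf z}$ behaves locally like a majority vote, although it is a nonlinear function of the whole sample and may be exponentially large on $S$. This is what gives lower bounds for the misclassification error itself.

We do not treat $s=1$ or several variables. We prove no upper bound for $p>1$, and our impossibility results do not cover degrees near or above $m$.

## II. THE APPROXIMATION ERROR

For a dyadic number $r\in\{2,1,\frac12,\dots\}$, cut $E$ at every gap longer than $r$. The pieces are the *$r$-cells*. A cell $J$ is always taken together with its size $r_J$, so the cells form a tree with root $E$. For $x\in J$,
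$$E\cap B(x,r_J)\subset J\subset B(x,Cr_J),\qquad\mu(J)\asymp r_J^s.\tag{11}$$
To see the second inclusion, note that an $r$-cell of diameter $d\ge r$ contains the centers of at least $cd/r$ disjoint balls of radius $r$. Hence $(d/r)r^s\le Cd^s$, and $s<1$ gives $d\le Cr$.

Let $\hat J$ be the convex hull of $J$. Let $\Omega_J\subset\mathbb C$ be the open $r_J/2$-neighborhood of $\hat J$, with boundary $\Gamma_J$. This curve is at distance at least $r_J/2$ from $E$ and encloses exactly the part $J$ of $E$. We write $\|\cdot\|_J$ for the supremum norm on $J$ and $\mathbb D(x,r)$ for an open disc.

Put $L=\ell^2$. For $1\le N\le m$, let $\Pi_N$ be the partition of $E$ into the maximal cells with $N\omega(J)\le L$.

**Proposition 2.1.** *Let $J\in\Pi_N$ and $x\in J$. Then*
$$N\omega(J)\ge1,\qquad r_J\ge m^{-C},\qquad c\,\delta_N(x)\le r_J\le\ell^C\delta_N(x),$$
*and there is $P_J\in\mathcal P_N$ with $\|P_J-1_J\|_E\le m^{-10}$.*

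We need three lemmas. The standard facts of potential theory used below are in [12].

**Lemma 2.2.** *There is $\kappa>0$ with the following property. Let $x\in E$, $0<r\le2$ and $0<t\le1$. Let $u$ be continuous and subharmonic in $\mathbb D(x,r)$, with $0\le u\le T$ and*
$$\mu(\mathbb D(x,r)\cap\{u>0\})\le(tr)^s/(2C_0).$$
*Then $u\le Ct^\kappa T$ on $\mathbb D(x,tr)$.*

*Proof.* For $tr\le\varrho<r/5$, the compact set $F=E\cap B(x,\varrho)\cap\{u=0\}$ has measure at least $\varrho^s/(2C_0)$. Estimating the logarithmic energy of $\mu|_F$ by (3) gives $\operatorname{cap}F\ge c\varrho$. The Green function of $F$ is at most $\log(3\varrho/\operatorname{cap}F)$ on $\mathbb D(x,2\varrho)$, and at least $\log(4\varrho/\operatorname{cap}F)$ on $\partial\mathbb D(x,5\varrho)$. By the maximum principle,
$$\sup_{\mathbb D(x,2\varrho)}u\le(1-c)\sup_{\mathbb D(x,5\varrho)}u.$$
Iterating this inequality proves the lemma. ∎

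The same capacity estimate and Wiener's criterion show that the Green function
$$G(w)=\int\log|w-\xi|\,d\omega(\xi)-\log\operatorname{cap}E$$
is continuous on $\mathbb C$ and vanishes on $E$.

**Lemma 2.3.** *For $x\in E$, $0<r\le2$ and $0<t\le1$ we have $G(x+ir)\asymp\omega(B(x,r))$ and*
$$ct^2\le\frac{\omega(B(x,tr))}{\omega(B(x,r))}\le Ct^\kappa.\tag{12}$$
*For every cell $J$ and every $x\in J$,*
$$G\asymp\omega(J)\asymp\omega(B(x,r_J))\quad\text{on }\Gamma_J.\tag{13}$$

*Proof.* Since $G(x)=0$,
$$G(x+ir)=\frac12\int\log\Big(1+\frac{r^2}{(x-\xi)^2}\Big)d\omega(\xi).$$
Hence $G(x+ir)\ge c\,\omega(B(x,r))$ and $G(x+itr)\ge t^2G(x+ir)$.

The function $G(w)$ increases with $|\operatorname{Im}w|$. By Harnack's inequality, its maximum and its mean $M(r)$ on $\partial\mathbb D(x,r)$ are therefore both comparable to $G(x+ir)$. Lemma 2.2 gives $M(tr)\le Ct^\kappa M(r)$. By Jensen's formula,
$$M(r)=\int_0^r\omega(B(x,\varrho))\frac{d\varrho}{\varrho}.$$
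Choose a constant $t_0$ with $M(t_0r)\le M(r)/2$. Then $M(r)\le2\log(1/t_0)\,\omega(B(x,r))$. This proves the first assertion and (12). Finally, (13) follows from (11), (12) and Harnack's inequality along $\Gamma_J$. ∎

The Green function of the domain $\Omega_J$ is bounded below on $\hat J\times\hat J$, uniformly in $J$. So the Poisson–Jensen formula gives, for every polynomial $g$ and every $x\in\hat J$,
$$\#\{\text{zeros of }g\text{ in }\hat J\}\le C\log\big(\sup\nolimits_{\Omega_J}|g|/|g(x)|\big).\tag{14}$$

**Lemma 2.4.** *Let $g$ be a real polynomial with $|g|\le e^{CL}$ on $\Omega_J$ and $M=\|g\|_J\ge e^{-L}$. Then $g$ has at most $CL$ zeros in $\hat J$, and*
$$|g(x)-g(x')|\le\ell^CM|x-x'|/r_J,\qquad x,x'\in J.$$
*In particular, there is an interval $I_0$ with $I_0\cap E\subset J$ and $\mu(I_0)\ge\ell^{-C}\mu(J)$ such that $g$ has constant sign and $|g|\ge M/2$ on $I_0\cap E$.*

*Proof.* The bound on the zeros is (14). For $x\in J$, apply Lemma 2.2 to $\log^+(|g|/M)\le CL$ in $\mathbb D(x,r_J/2)$. It gives $|g|\le2M$ on $\mathbb D(x,\ell^{-C}r_J)$. Cauchy's estimate yields the Lipschitz bound when $|x-x'|\le\ell^{-C}r_J/2$, and for other pairs the bound is trivial. Take $I_0$ centered at a point of $J$ where $|g|=M$. ∎

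*Proof of Proposition 2.1.* If $N\le L$, then $J=E$ and we take $P_J=1$. If $N>L$, the parent of $J$ has $\omega$-measure above $L/N$, so $N\omega(J)\asymp L$ by (12). In both cases $1\le N\omega(J)\le L$, and the bounds on $r_J$ follow from (11) and (12).

Let $N>L$. Choose $\xi_j\in E$ with $\omega([-1,\xi_j])=j/N$ for $1\le j\le N$, and put $Q(w)=\prod_j(w-\xi_j)$. The distribution functions of $N\omega$ and of the counting measure of the $\xi_j$ differ by at most $1$. Integrate $\xi\mapsto\log\max(|w-\xi|,a)$ by parts against their difference. For $|w|\le2$ with $\operatorname{dist}(w,E)\ge a$ we obtain
$$\big|\log|Q(w)|-NG(w)-N\log\operatorname{cap}E\big|\le2\log(C/a).$$
Take $a=m^{-C}$ so small that $a\le r_J/2$ and $NG(x+ia)\le1$ for all $x\in E$. Since $|Q(x)|\le|Q(x+ia)|$, (13) gives
$$|Q(x)/Q(w)|\le m^Ce^{-cL},\qquad x\in E,\ w\in\Gamma_J.$$
The real polynomial
$$P_J(x)=\frac1{2\pi i}\int_{\Gamma_J}\frac{Q(w)-Q(x)}{Q(w)(w-x)}\,dw$$
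has degree less than $N$. By Cauchy's formula it differs from $1_J$ on $E$ by at most $m^Ce^{-cL}\le m^{-10}$. ∎

## III. SAMPLE ERROR

Let $\mathcal A$ be the event that, for every interval $I$ and both labels $y$,
$$\big|\#\{i:x_i\in I,\ y_i=y\}-m\rho(I\times\{y\})\big|\le C\big(\sqrt{\ell m\mu(I)}+\ell\big).\tag{15}$$
Apply Bernstein's inequality to the intervals whose endpoints are quantiles of $\mu$ at the levels $j/m$. This gives $\operatorname{Prob}(\mathcal A)\ge1-m^{-2}$. On $\mathcal A$, every interval $I$ contains at most $2m\mu(I)+C\ell$ samples. Since $|f_\rho|\le1/2$, it contains at least $m\mu(I)/8$ samples of each label once $m\mu(I)\ge C\ell$.

Call $J\in\Pi_N$ *unsaturated* if $J\not\subset S$. If $J$ is unsaturated and $I$ is $J$ or one of its ancestors, then (7) and (11) give
$$1\le N\omega(I)\le C\ell^{-D}m\mu(I).\tag{16}$$
The constants in this section do not depend on $D$, which is taken large enough for the proofs below. For a cell $J$ put $Y_J=\sum_{x_i\in J}y_i$.

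**Proposition 3.1.** *Let $p\ge1$ and $0<\lambda\le1$. On $\mathcal A$, the following holds for every unsaturated $J\in\Pi_N$ with $Y_J\ne0$. The polynomial $f_{\mathbf z}$ has at most $CL$ zeros in $\hat J$, and*
$$\mu\{x\in J:Y_Jf_{\mathbf z}(x)>0\}\ge\ell^{-C}\mu(J).$$

For the upper bound put $e_J=r_J^\beta+(m\mu(J))^{-1/2}$. Call an unsaturated cell *safe* if $|f_\rho|\ge\ell^{C_1}e_J$ on it, and *critical* otherwise. The constant $C_1$ is fixed in the proof. Let $\mu_m$ be the empirical measure of the inputs.

**Proposition 3.2.** *Let $p=1$, $0<\lambda\le1/m$ and $\rho\in\mathcal F$. On $\mathcal A$,*
$$\mathcal R(f_{\mathbf z})-\mathcal R(f_c)\le\ell^C\Big(\sum_{J\text{ critical}}e_J\mu(J)+\mu(S)+\mu_m(S)+\frac1m\Big).$$

Both propositions rest on a growth bound that makes no use of the penalty.

**Lemma 3.3.** *On $\mathcal A$, every $f\in\mathcal P_N$ with $\mathcal E_{\mathbf z}(f)\le1$ satisfies $|f|\le e^{CL}$ on $\Omega_J$ for every unsaturated $J\in\Pi_N$.*

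*Proof.* We have $y_if(x_i)\ge-m$ for all $i$. By continuity, any interval containing samples of both labels contains a point where $|f|\le m$. Hence each component of $\{x\in\mathbb R:|f(x)|>2m\}$ has $\mu$-measure at most $C\ell/m$.

Put $u=\log^+(|f|/2m)$. Let $E=J_0\supset J_1\supset\dots\supset J_n=J$ be the chain of cells from the root to $J$, so that $n\le C\ell$. Define
$$N_k=\max\big(N,\ \max\nolimits_{\Gamma_{J_k}}u/G\big).$$
There are at most $N+1$ components, so $\mu\{u>0\}\le1/2$ by (16). Thus $|f|\le2m$ on a subset of $E$ of capacity at least $c$. The Bernstein–Walsh inequality gives $N_0\le CN$.

Suppose that $N_k\le2N_0$. By (13) and the maximum principle, $u\le T:=CN\omega(J_k)$ on $\Omega_{J_k}$, and $T\ge1$. The interval $\hat J_k$ contains a point where $|f|\le m$. By (14), the polynomial $f^2-4m^2$ has at most $CT$ zeros in $\hat J_k$. Therefore
$$\mu(J_k\cap\{u>0\})\le CT\ell/m\le C\ell^{1-D}\mu(J_k).$$
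For large $D$, Lemma 2.2 in the discs $\mathbb D(x,r_{J_k}/2)$ gives $u\le\ell^{-2}T$ on $J_k$. The maximum principle in $\Omega_{J_k}\setminus J_k$ now yields
$$u\le N_kG+\ell^{-2}T\quad\text{on }\Omega_{J_k}.$$
The curve $\Gamma_{J_{k+1}}$ lies in $\Omega_{J_k}$, and $T\le CNG$ on it by (12) and (13). Hence $N_{k+1}\le N_k+C\ell^{-2}N$.

Since $n\le C\ell$, induction gives $N_k\le2N_0$ for all $k\le n$. So $u\le CN\omega(J)\le CL$ on $\Omega_J$. ∎

The lemma applies to $f_{\mathbf z}$, because comparison with $f=0$ gives $\mathcal E_{\mathbf z}(f_{\mathbf z})+\lambda\int f_{\mathbf z}^2d\mu\le1$.

*Proof of Proposition 3.1.* Write $f=f_{\mathbf z}$. By symmetry assume $Y_J\le-1$. Optimality in (2) gives numbers $\alpha_i\in-\partial V(y_if(x_i))$ with
$$\sum_i\alpha_iy_ig(x_i)=2\lambda m\int fg\,d\mu,\qquad g\in\mathcal P_N.$$
Here $0\le\alpha_i\le pm$ and $\lambda\int|f|\,d\mu\le1$. Taking $g=P_J$, we obtain
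$$\sum_{x_i\in J}\alpha_iy_i=2\lambda m\int_Jf\,d\mu+O(m^{-8}).\tag{17}$$

Let $M=\|f\|_J$. If $M<e^{-L}$, the left side of (17) is $pY_J+o(1)$ and the right side is $o(1)$, which is impossible. So Lemma 2.4 applies and gives the bound on the zeros. Let $I_0$ be the interval of that lemma, with $\mu(I_0)\ge\tau\mu(J)$ and $\tau=\ell^{-C}$.

If $\min_Jf\le-\tau M/2$, the Lipschitz bound shows that $f<0$ on a part of $J$ of measure at least $\ell^{-C}\mu(J)$, as required. Otherwise $f>-\tau M/2$ on $J$ and $f\ge M/2$ on $I_0\cap E$. Then $\int_Jf\,d\mu\ge0$. We claim that in this case $\mu(J\cap\{f<0\})>\tau\mu(J)/32$.

Suppose not. The set $\hat J\cap\{f<0\}$ is a union of at most $CL$ intervals. By (15) and (16), it contains at most
$$m\tau\mu(J)/16+CL\ell\le m\tau\mu(J)/8$$
samples. The interval $I_0$ contains at least $m\tau\mu(J)/8$ samples of each label. So we can match every sample $i$ in $J$ with $f(x_i)<0$ to its own sample $i'$ in $I_0$ with the opposite label.

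Put $d_i=(p-\alpha_i)y_i$. The multivalued function $-\partial V$ is nonincreasing and equals $p$ at $0$. Hence $d_i\ge0$ whenever $f(x_i)\ge0$. For a matched pair we have $|f(x_i)|<M/2\le f(x_{i'})$, so the same monotonicity gives
$$d_i+d_{i'}=y_i(\alpha_{i'}-\alpha_i)\ge0.$$
Thus $\sum_{x_i\in J}d_i\ge0$, that is, $\sum_{x_i\in J}\alpha_iy_i\le pY_J\le-1$. This contradicts (17). ∎

*Proof of Proposition 3.2.* Again write $f=f_{\mathbf z}$. On a safe cell $f_c$ is constant, because $f_\rho$ oscillates there by at most $Cr_J^\beta$. Let $\sigma_J$ be this constant on safe cells, and let $\sigma_J=1$ on all other cells. Put
$$\Delta_J=\frac1m\sum_{x_i\in J}\big[V(y_if(x_i))-V(y_i\sigma_J)\big].$$
The partition has at most $N$ cells. Comparing $f$ with $\sum_J\sigma_JP_J$ in (2) gives $\sum_J\Delta_J\le2/m$. We bound each $\Delta_J$ from below.

*Cells contained in $S$.* Here $\Delta_J\ge-2\mu_m(J)$.

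*Critical cells.* Here $|f_\rho|\le\ell^Ce_J$. By (15),
$$\Big|\frac1m\sum_{x_i\in I}y_i\Big|\le\ell^Ce_J\mu(J)\quad\text{for every interval }I\subset\hat J.$$
Let $\pi f=-1+\int_{-1}^11_{\{f>t\}}\,dt$ be the truncation of $f$ to $[-1,1]$. Truncation does not increase the loss, so
$$\Delta_J\ge\frac1m\sum_{x_i\in J}y_i\big(1-\pi f(x_i)\big).$$
For all $t\in[-1,1]$ outside a set of length $2e^{-L}$, Lemma 2.4 applies to $f-t$. For such $t$, the set $\hat J\cap\{f>t\}$ is a union of at most $CL$ intervals. Hence
$$\Delta_J\ge-\ell^Ce_J\mu(J)-2e^{-L}.$$

*Safe cells.* We claim that
$$\Delta_J\ge\frac14\int_J|f_\rho|\,|f-\sigma_J|\,d\mu-2e^{-L}.$$
By symmetry let $\sigma_J=1$, and put $M=\|f-1\|_J$. The claim is trivial if $M<e^{-L}$, so assume $M\ge e^{-L}$. Let $\varphi(x,y)=V(yf(x))-V(y)$. Extend each function $\varphi(\cdot,y)$ linearly across the gaps of $J$. By Lemma 2.4, its supremum norm and total variation on $\hat J$ are at most $\ell^CM$. Integration by parts and (15) give
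$$\Big|\Delta_J-\int_{J\times\{-1,1\}}\varphi\,d\rho\Big|\le\ell^CM\sqrt{\mu(J)/m}.$$
The conditional mean of $\varphi$ given $x$ is at least $f_\rho(1-f)$ where $f\le1$. It equals $\frac12(1-f_\rho)(f-1)$ where $f>1$. Since $0<f_\rho\le1/2$, Lemma 2.4 yields
$$\int_{J\times\{-1,1\}}\varphi\,d\rho\ge\frac12\int_Jf_\rho|f-1|\,d\mu\ge\ell^{C_1-C}M\sqrt{\mu(J)/m}.$$
The last two displays prove the claim when $C_1$ is large.

Summing over all cells gives
$$\sum_{J\text{ safe}}\int_J|f_\rho|\,|f-f_c|\,d\mu\le\ell^C\Big(\sum_{J\text{ critical}}e_J\mu(J)+\mu_m(S)+\frac1m\Big).$$
Since $|f-f_c|\ge1$ wherever $\operatorname{sgn}f\ne f_c$, this bounds the contribution of the safe cells to (1). A critical cell contributes at most $\ell^Ce_J\mu(J)$. The remaining cells contribute at most $\mu(S)$ in total. ∎

## IV. ESTIMATE OF LEARNING RATES

The lower bounds use one family of distributions. Let $h$ be a small dyadic number. Let $W$ be a nonempty union of $h$-cells such that
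$$W\text{ meets at most }Cr^{\beta q-s}\text{ cells of size }r,\text{ for every dyadic }r\ge h.\tag{18}$$
Set $f_\rho=\pm h^\beta$ on each $h$-cell of $W$, and $f_\rho=\min(\frac12,\operatorname{dist}(\cdot,W)^\beta)$ on $E\setminus W$.

Distinct $h$-cells are more than $h$ apart, so $f_\rho$ is Hölder continuous with constant $2$. Moreover $|f_\rho|\ge h^\beta$, and for $r\ge h$ the $r$-neighborhood of $W$ has measure at most $Cr^{\beta q}$. Thus $\rho\in\mathcal F$ for every choice of signs. Let $\rho_{W,h}$ be the distribution whose signs alternate from left to right.

Let $\mathcal A'$ be the event that every interval $I$ with $m\mu(I)\ge\ell^2$ contains between $m\mu(I)/2$ and $2m\mu(I)$ inputs. It depends only on the inputs, and it contains $\mathcal A$. Write $\operatorname{Prob}'$ for probability conditional on fixed inputs in $\mathcal A'$. Under $\operatorname{Prob}'$ the sums $Y_J$ over disjoint cells are independent. For any cell with $m\mu(J)\ge\ell^2$, the Berry–Esseen theorem gives
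$$\operatorname{Prob}'\{Y_J=0\}\le C(m\mu(J))^{-1/2}.\tag{19}$$

**Lemma 4.1.** *Let $\rho=\rho_{W,h}$, $p\ge1$ and $0<\lambda\le1$. Let $J\in\Pi_N$ be unsaturated.*

*(a) Let $B\subset W\cap J$ be a cell with $r_B\asymp h\ell^{3/s}$. On $\mathcal A\cap\{Y_J\ne0\}$, we have $\operatorname{sgn}f_{\mathbf z}\ne f_c$ on a part of $B$ of measure at least $c\mu(B)$.*

*(b) Suppose that $J$ lies in an $h$-cell of $W$ and $m\mu(J)h^{2\beta}\le1$. Then the event that $Y_J$ has the sign opposite to $f_c|_J$ has $\operatorname{Prob}'$ at least $c$. On its intersection with $\mathcal A$, we have $\operatorname{sgn}f_{\mathbf z}\ne f_c$ on a part of $J$ of measure at least $\ell^{-C}\mu(J)$.*

*Proof.* (a) The cell $B$ contains $\asymp\ell^3$ cells of size $h$. Group them into disjoint consecutive pairs. By Proposition 3.1, $f_{\mathbf z}$ has constant sign on all but $C\ell^2$ of these pairs. On each such pair it misclassifies one of the two cells.

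(b) Under $\operatorname{Prob}'$, the mean of $Y_J$ is at most a constant times its standard deviation. The first assertion follows from the Berry–Esseen theorem, and the second from Proposition 3.1. ∎

*Proof of Theorem 1.1.* Call a ball satisfying the inequality in (7) a *witness*. A witness has $r^s\le\ell^DN\omega(B(x,r))/m$, so Vitali's covering lemma gives $\mu(S)\le C\ell^DN/m$. By (12), a witness also has $r\ge cN^{-1/\kappa}$. Hence $N^{1+s/\kappa}\ge cm\ell^{-D}$ if $S$ is nonempty, and any $\zeta_0<\kappa/(\kappa+s)$ has the stated property.

*Upper bound.* Let $H$ be the union of the critical cells, with $S$ removed. By Proposition 2.1, both $e_J$ and $|f_\rho(x)|$ are at most $\ell^Ce(x)$ for $x$ in a critical cell $J$. Since also $e_J\le C$,
$$\sum_{J\text{ critical}}e_J\mu(J)\le\ell^C\int_He\,d\mu+C\mu(S).$$
On $H$ we have $m^{-1/2}\le e\le3$. So $H$ is covered by $O(\ell)$ sets $U_\gamma=H\cap\{\gamma\le e<4\gamma\}$ with dyadic $\gamma\le1$. If $t\ge\gamma$ and $\operatorname{dist}(x,U_\gamma)^\beta\le t$, then $|f_\rho(x)|\le\ell^Ct$. The margin condition gives $\Theta_\gamma(U_\gamma)\le\ell^C$, and hence $\gamma\mu(U_\gamma)\le\ell^C\Phi$.

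Now take expectations in Proposition 3.2. The terms of order $1/m$, including the contribution of the complement of $\mathcal A$, are absorbed because $\Phi+\mu(S)\ge m^{-\theta}\ge1/m$.

*Lower bound.* Fix $\gamma$ and $U$ as in (8), and write $\Theta=\Theta_\gamma(U)\ge c$. We may assume $\gamma\ge m^{-\beta/(2\beta+s)}$, since raising $\gamma$ to this value keeps $U$ admissible and does not decrease the ratio in (8). Let $r_0$ be dyadic with $r_0\asymp\gamma^{1/\beta}\ell^{-C_2}$, where $C_2$ is large. In particular $r_0^{\beta q-s}\ge\ell^3$.

For dyadic $r\ge r_0$, the definition of $\Theta$ shows that $U$ meets at most $\ell^C\Theta r^{\beta q-s}$ cells of size $r$. For each such $r$, place the weight $\ell^3r^{s-\beta q}$ at the left endpoint of each of these cells. The total weight is at most $\ell^C\Theta$. So finitely many points cut the line into at most $\ell^C\Theta$ open intervals, each of weight at most $1$. One of them meets $U$ in a set $U'$ with
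$$\mu(U')\ge\ell^{-C}\mu(U)/\Theta.$$
For each dyadic $r\ge r_0$, the set $U'$ meets at most $\ell^{-3}r^{\beta q-s}+1$ cells of size $r$.

Let $W$ be the union of the $r_0$-cells that meet $U'$. Then (18) holds both for $h=r_0$ and for $h\asymp r_0\ell^{-3/s}$. Every cell of $\Pi_N$ that meets $U'$ is unsaturated. There are two cases.

Suppose that at least half of the measure of $U'$ lies in cells $J\in\Pi_N$ with $r_J\ge r_0$. Take $\rho_{W,h}$ with $h\asymp r_0\ell^{-3/s}$. Apply Lemma 4.1(a) and (19) to the $r_0$-cells of $W$ inside these $J$. The expected excess error is at least $ch^\beta\mu(U')$.

Otherwise at least half lies in cells with $r_J<r_0$, and we take $h=r_0$. For $x\in U'$ in such a cell, $\delta_N(x)^\beta\le\gamma/2$. Since $e(x)\ge\gamma$, this forces $m\delta_N(x)^s\le4\gamma^{-2}$. By Proposition 2.1, $m\mu(J)\le\ell^C\gamma^{-2}\le h^{-2\beta}$ when $C_2$ is large. Lemma 4.1(b) gives an expected excess error of at least $\ell^{-C}h^\beta\mu(U')$.

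In both cases $\mathfrak R\ge\ell^{-C}\gamma\mu(U)/\Theta$. ∎

*Proof of Theorem 1.2.* (a) Under (10), $\delta_N=N^{-1/s+o(1)}$ uniformly on $E$, and $\omega(B(x,r))\le m^{o(1)}r^s$ for $r\ge\delta_N(x)$. With the stated $N$, it follows that $S$ is empty and $e\le m^{-\beta/(2\beta+s)+o(1)}$. Apply Theorem 1.1(b) and (9). If $\omega(B(x,r))\asymp r^s$, the factors $m^{o(1)}$ are bounded.

(b) For a cell $I$ put $R(I)=\omega(I)/\mu(I)$. This number is a weighted average of the values of $R$ at the children of $I$, and by (12) it is comparable to each of them. Therefore we can descend from $I$ to any depth along a chain on which $R\asymp R(I)$. Indeed, we move to a child with no larger value when the current value exceeds $R(I)$, and to a child with no smaller value otherwise.

Since (10) fails, there is $a>0$ such that, for arbitrarily small dyadic $r$, some $r$-cell has $R\notin[r^a,r^{-a}]$. We may decrease $a$ so that $a\le s(1-\zeta)/2$. On the chain leading to that cell, take the first cell at which $R$ leaves $[r^a,r^{-a}]$. Descend from it as above, and descend also from the root. After renumbering, we obtain two $r$-cells $B_1,B_2$ such that
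$$\omega(B_2)\asymp r^{-a}\omega(B_1),\qquad R\le Cr^{-a}\text{ on }B_1,B_2\text{ and all their ancestors}.$$

Put $m=\lceil r^{-(2\beta+s+as/4)}\rceil$, so that $r^{-a}\le m^{(1-\zeta)/2}$. Take $W=B_1\cup B_2$, a dyadic $h\asymp r\ell^{-3/s}$, and $\rho=\rho_{W,h}$. Condition (18) holds for small $r$, because $\beta q<s$.

Let $N\le m^\zeta$. A ball centered in $B_j$ with radius $\varrho\ge r$ has $\omega$-measure at most $Cr^{-a}\varrho^s$, so it is not a witness. Smaller balls centered in $B_j$ meet $E$ only in $B_j$. By Vitali's lemma,
$$\mu(S\cap B_j)\le C\ell^DN\omega(B_j)/m\le\mu(B_j)/2,\qquad j=1,2.$$

Suppose first that $N\omega(B_1)\le L$. Then $B_1$ lies in an unsaturated cell of $\Pi_N$, which is $B_1$ or one of its $O(\ell)$ ancestors. Each of these cells $I$ has $m\mu(I)\ge cr^{-2\beta}$. By (19), with probability $1-o(1)$ all of them have $Y_I\ne0$. This event does not depend on $N$ or $\lambda$. On its intersection with $\mathcal A$, Lemma 4.1(a) gives an excess error of at least $ch^\beta r^s$.

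Suppose next that $N\omega(B_1)>L$. Then $N\omega(B_2)\ge cLr^{-a}$. So $B_2$ is a union of cells $J\in\Pi_N$ with $\omega(J)\le Cr^a\omega(B_2)$. By (12),
$$r_J\le Cr^{1+a/2}<h,\qquad m\mu(J)h^{2\beta}\le Cr^{as/4}\le1.$$
The unsaturated cells among them cover at least half of $B_2$, and each has $\mu(J)\le Cr^{as/2}\mu(B_2)$. Apply Lemma 4.1(b) and Hoeffding's inequality under $\operatorname{Prob}'$. Except with probability $\exp(-m^c)$, the unsaturated cells on which $Y_J$ has the wrong sign have total measure at least $c\mu(B_2)$. These events do not depend on $\lambda$, and a union bound covers all $N\le m^\zeta$. On $\mathcal A$, the excess error is then at least $\ell^{-C}h^\beta r^s$.

Thus, with probability $1-o(1)$, all the classifiers in question have excess error at least
$$\ell^{-C}r^{\beta+s}\asymp\ell^{-C}m^{-(\beta+s)/(2\beta+s+as/4)}.$$
As $q$ increases to $s/\beta$, the exponent $\theta$ increases to $(\beta+s)/(2\beta+s)$. This limit exceeds $(\beta+s)/(2\beta+s+as/4)$, which gives $q_0$ and $\varepsilon$. ∎

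*Proof of Corollary 1.3.* Let $s<1/2$. By [7, Theorem 1.1], there is a compact $s$-regular set in $\mathbb R$ whose harmonic measure with pole at infinity is comparable to $s$-dimensional Hausdorff measure. Scale it into $[-1,1]$, take $\mu=\omega$, and apply Theorem 1.2(a).

Let $s\ge1/2$. By [6, Theorem 1.1], $\omega$ is carried by a Borel set of Hausdorff dimension less than $s$. Condition (10) would exclude this, by the mass distribution principle. ∎

*Proof of Theorem 1.4.* Index the basic pieces of the Cantor set by binary words. For a word $u$, let $\omega(u)$ be the measure of its piece, and let $\psi_u$ be the similarity mapping $E$ onto that piece. We first recall why
$$K^{-1}\le\frac{\omega(uv)}{\omega(u)\omega(v)}\le K$$
for a constant $K$, a property that goes back to Carleson [13]. Consider the curve at distance $3^{-|u|}/2$ from the hull of the piece $u$. As in (13), both $G$ and $\omega(u)\,G\circ\psi_u^{-1}$ are comparable to $\omega(u)$ on this curve. By the maximum principle they are comparable inside it. Evaluating them on the curve around the piece $uv$ gives the inequality.

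By [6], $\omega$ is not comparable to $\mu$. So there are words $u,v$ of a common length $k$ with $\omega(u)\ge2K^4\omega(v)$. Replacing an occurrence of $v$ by $u$ in any word at least doubles its $\omega$-measure.

Put $h=m^{-1/(2\beta+s)}$ and choose $n$ with $3^{-nk}\asymp h$, so that $n\asymp\ell$. Consider words $w$ made of $n$ blocks of length $k$. Either at least half of them have $N\omega(w)\ge1$, or at least half have $N\omega(w)\le1$. Fix a small $t>0$.

In the first case, draw $w$ uniformly and replace each block equal to $v$ by $u$, independently with probability $t$. With probability at least $1/3$, the new word has $N\omega\ge2^{ctn}$. The density of its law with respect to the uniform law has second moment $(1+2^{1-k}t^2)^n\le e^{t^2n}$. By the Cauchy–Schwarz inequality, the pieces with $N\omega\ge2^{ctn}$ have total $\mu$-measure at least $e^{-t^2n}/9$. On them $\delta_N\le Ch2^{-ctn/2}$, by (12).

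In the second case, replace $u$ by $v$ instead. The same argument gives a set of measure at least $e^{-t^2n}/9$ on which $\delta_N\ge ch2^{ctn/2}$.

In either case, $e\ge h^\beta m^{ct}$ on a set of measure at least $m^{-Ct^2}$, where $c$ and $C$ do not depend on $t$. Take $t$ so small that $h^\beta m^{ct}\le1$ and $Ct^2<\min(ct,1-\zeta)$. Then $\mu(S)\le m^{-Ct^2}/2$, and (9) gives
$$\Phi\ge\tfrac12m^{-\theta+ct-Ct^2}.$$
Theorem 1.1(a) completes the proof. ∎

**Remark 4.2.** The minimax order $m^{-\theta}$ follows by the argument of [5]. Take $h\asymp m^{-1/(2\beta+s)}$. For the lower bound, let $W$ be a cell of size $\asymp h^{\beta q/s}$, which satisfies (18). Assouad's lemma, applied to all choices of signs, gives the bound $ch^\beta\mu(W)\asymp m^{-\theta}$. For the upper bound, use the majority vote on the $h$-cells. At a point with $|f_\rho(x)|\ge Ch^\beta$, it errs with probability at most $\exp(-cf_\rho(x)^2h^{-2\beta})$, by Bernstein's inequality. Integrating this with the margin condition gives $Cm^{-\theta}$.

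**Remark 4.3.** The results also hold for the ordinary kernel $(1+xx')^N$ of [1], provided that $0<\lambda\le e^{-CN}m^{-10}$ with $C$ large. By the Bernstein–Walsh inequality, its norm satisfies $\|g\|_K^2\le\max_{|w|=1}|g(w)|^2\le e^{CN}\|g\|_E^2$. The right side of (17) is then replaced by $o(1)$, and the penalty of $\sum_J\sigma_JP_J$ is below $1/m$. The particular penalty is used nowhere else.
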